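# Learned Group-Wise Jacobians Can Make Quantization-Aware Training Exponentially Slower than STE

Claude

*Autonomous unpublished manuscript*

## Abstract

JacQuant replaces the straight-through estimator (STE) with a learned backward gain that is shared by a group of weights and shrinks as the group saturates. We show that its local convergence guarantees cannot be extended to a polynomial bound on whole runs. We study exact gradient steps of size $\eta$ through a clipped uniform quantizer, on strongly convex losses that are minimized at a code.

For $G$ groups of any fixed size $k\ge4$, we construct an $L$-smooth loss with condition number $O(G^4)$ on which STE finds the optimum in $O(1/\eta)$ steps, while JacQuant needs $e^{\Omega(G)}/\eta$ steps with high probability. This holds for every $\eta\le1/(2L)$ and all fixed refresh and averaging rates, with the dither estimator or with sufficiently small probes. An exponential separation also holds for least squares, at suitable inverse-polynomial step sizes and averaging rates.

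For least squares we determine the worst-case cost of changing the gains. With small steps and gains bounded below, training takes at most $e^V$ times a polynomial number of steps, where $V$ is the total variation of the log-gains. The factor $e^V$ cannot be replaced by $e^{cV}$ for any $c<1$.

## 1 Introduction

Quantization-aware training (QAT) keeps real latent weights $W$, evaluates the gradient at the code $Q(W)$, and uses that gradient to move $W$. STE [3] applies the gradient unchanged. JacQuant [16] multiplies it by one scalar per group, fitted to the group's sensitivity to perturbations. Groups with many saturated weights therefore move more slowly.

The analysis in [16] gives rates for surrogate objectives on *code-preserving windows*, during which $Q(W)$ is constant. It then composes these windows, and obtains global linear convergence under a Polyak–Łojasiewicz condition when the codes stabilize. Its Appendix A asks for a theory that relies less on windows. A natural goal would be a polynomial bound on the time needed to reach a good code, at least on problems that STE solves quickly. We show that no such bound exists.

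**Key idea:** *a shared gain is an exchange rate.* A latent weight at distance $A$ on the wrong side of a threshold must travel that distance before its code improves. Meanwhile, the same gradient can push a second weight the wrong way. If the first weight's group is more saturated, its gain is smaller, and the second weight can end up farther than $A$ from its threshold. Repeating this across $G$ groups multiplies the distance geometrically.

We prove three results, all for exact gradients and strongly convex losses minimized at a code.

- *Exponentially long windows* (Theorem 1, Corollary 1). On a smooth loss, JacQuant and STE follow the same sequence of $G+1$ codes. STE needs $O(1/\eta)$ steps. JacQuant with the dither estimator needs $\rho^G/\eta$ steps with high probability, for any $\rho<(k-1)/2$ and large $G$. Small probes also give an exponential bound.
- *An upper bound for least squares* (Theorem 2). For small steps, arbitrary diagonal gains that are bounded below cost at most a factor $e^V$ beyond a polynomial. In particular, STE is polynomial on every instance.
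- *A matching least-squares example* (Theorem 3, Corollaries 1 and 2). JacQuant can be exponential within this class, at inverse-polynomial step sizes and averaging rates. The factor $e^V$ is sharp.

## 2 Related Work

**Backward rules.** Schoenbauer et al. [14] show that, for small steps, a large class of positive per-weight gradient estimators approximately reproduces STE after a change of initialization and step size. Their change of variables needs each gain to depend only on its own weight. Our examples show what can happen when a gain also depends on neighboring weights.

**Convergence of STE.** STE is related to dual averaging [2, 6]. Jeong et al. [8] prove recovery of planted binary weights from Gaussian data. Eamaz [7] studies when STE comes to rest and what its resting points certify. Like Xu et al. [17], we measure progress by the loss of the deployed code. The case $V=0$ of Theorem 2 is a perceptron-type argument [10] and serves as our baseline.

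**Exponential lower bounds.** Fictitious play and follow-the-regularized-leader can be exponentially or doubly exponentially slow in potential games [1, 12]. We borrow from this work the idea of waiting periods that grow because accumulated gradients must be undone. Those constructions use nonconcave potentials. Our losses are strongly convex, and the growth comes entirely from the backward rule.

**Changing metrics.** Adaptive rescaling can cause linear regret on sequences of changing losses [11, 13]. We use one fixed loss. Products of metric changes are familiar in variable-metric upper bounds [4]. Comparing quadratic norms directly would put a condition number in the exponent. We avoid this with a Moreau-envelope potential, as used in [5]. We know of no earlier superpolynomial separation between a learned backward rule with positive gains and STE on convex losses.

## 3 Setting

### 3.1 Preliminaries

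The quantizer $Q$ rounds each coordinate to the nearest of $K\ge2$ equally spaced levels, with ties rounded up. After an affine change of units, the levels are $\frac12,-\frac12,\dots,\frac32-K$. Thus $Q(w)=\frac12$ for $w\ge0$, and $Q(w)=-\frac12$ for $-1\le w<0$. The mean-field sensitivity of [16] is $J(w)=1$ between the extreme levels and $J(w)=0$ outside them.

The $d=kG$ weights form $G$ groups of size $k$. We study
$$W_{t+1}=W_t-\eta B_t\nabla f(Q(W_t)),\tag{1}$$
where $B_t$ is diagonal with entries in $[0,1]$. Except in Theorem 2, all weights of group $g$ share a gain $b_{g,t}$. STE is $B_t=I$. With exact gradients the control variates of [16] cancel, and its Algorithm 1 becomes (1).

A strongly convex loss is *realizable* if its minimizer $q^\star$ is a code. Let $T^\star$ be the first time at which $Q(W_t)=q^\star$. The iteration stays fixed from then on.

### 3.2 The Learned Gains

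JacQuant starts from $b_{g,0}=1$. After each step, with probability $p$, it sets $b_g\leftarrow(1-\beta)b_g+\beta\hat b_g$. The estimate $\hat b_g\in[0,1]$ is computed from the group's new weights $w\in\mathbb R^k$ in one of two ways.

- **Dither** is any $[0,1]$-valued unbiased estimate of $\frac1k\sum_iJ(w_i)$, including the exact value.
- **Probe** is $\min\{1,\langle Q(w+\delta)-Q(w),\delta\rangle/(\|\delta\|^2+\epsilon_0)\}$, with $\delta\sim\mathcal N(0,\sigma^2I)$ and $\epsilon_0\ge0$. The numerator is nonnegative because $Q$ is monotone.

### 3.3 Saturation Damping

Our lower bounds use only coarse properties of these learners. Fix $2\le m\le k-2$, $0<r\le\frac14$, $0<b_-<b_+\le1$ and $\underline b>0$. A weight is *in the band* if $|w|\le r$.

**Assumption 1 (Damping up to time $T$).** For every group $g$ and every integer interval $I\subseteq[0,T]$:

- **(D1)** If some $k-1$ weights of the group stay in the band from time $0$ to the end of $I$, then $\sum_{t\in I}b_{g,t}\ge b_+|I|-\eta^{-1/2}$.
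- **(D2)** If, throughout $I$, $m$ weights of the group are at least $1$ and the others are in the band, then $\sum_{t\in I}b_{g,t}\le b_-|I|+\eta^{-1/2}$.

**Assumption 2 (Slow gains up to time $T$).** Each gain changes by at most $(2G)^{-30}$ per step. It is at least $\underline b$ as long as some weight of its group has always stayed in the band.

For Dither, put $\psi_j=j/k$ and $\xi=0$. For Probe, put
$$\psi_j=\mathbb E\min\Big\{1,\frac{\sum_{i\le j}\max(\delta_i,0)}{\|\delta\|^2+\epsilon_0}\Big\},\qquad \xi=2k\,e^{-1/(8\sigma^2)}.$$

**Lemma 1 (Both learners damp).** Fix $p\in(0,1]$, and suppose that $\xi<\psi_1$ and
$$\psi_{k-m}+\xi<b_-<b_+<\psi_{k-1}-\xi .$$
For a suitable choice of $b_\pm$, these conditions hold for Dither, and for Probe whenever $\sigma$ is small enough in terms of $k$ and $\epsilon_0$.

There are $r,\underline b>0$ such that the following holds for fixed $\rho>1$, all large $G$, and every loss and initialization. If $\eta\le G^{-4}$ and $\beta p\ge2\sqrt\eta$, then Assumption 1 holds up to time $\rho^G/\eta$ with probability at least $1-e^{-G}$. If also $\beta\le(2G)^{-30}$ and $\eta\ge e^{-G}$, then Assumption 2 holds on the same event.

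## 4 Hitting-Time Analysis

**Outline.** We first exhibit the mechanism on a smooth loss whose trajectory has only $G$ windows before the optimum. We then bound the effect of any changing gains on least squares, and show that this bound is attained. In Theorems 1 and 3, constants may depend on $k$, $K$, $\rho$ and the parameters of Section 3.3, but not on $G$ or $\eta$. All proofs are in Appendix A.

### 4.1 Exponentially Long Windows

**Theorem 1 (Smooth strongly convex losses).** Fix $1<\rho<b_+/b_-$. For all large $G$, there are a realizable, $\frac12$-strongly convex, $L$-smooth loss with $G^4\le L=O(G^4)$ and an initialization with $\|W_0\|_\infty=O(1)$ for which the following hold at every $\eta\le1/(2L)$.

1. Every run of (1) follows the same sequence of $G+1$ codes, as far as it gets. Each code change lowers the loss by $\frac12$.
2. STE has $T^\star=O(1/\eta)$.
3. Every run satisfying Assumption 1 up to $T=\rho^G/\eta$ has $f(Q(W_t))-f(q^\star)\ge\frac12$ for all $t\le T$.

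*What the example rules out.* The loss is strongly convex, the gradients are exact, no weight oscillates, and the codes stabilize. Nevertheless, the deployed loss satisfies no bound of the form $P\cdot(1-\eta/P)^t$ with $P$ polynomial in the dimension and condition number.

*Small gain differences suffice.* With the exact Dither value and $m=2$, every gain in the example stays in $[1-2/k,1]$. Using the exact per-weight Jacobian would not help either, since it freezes the initially saturated weight forever.

### 4.2 An Upper Bound for Least Squares

Let $f(q)=\frac12(q-q^\star)^\top H(q-q^\star)$, where $q^\star$ is a code and $\mu I\preceq H\preceq LI$. Put $\kappa=L/\mu$. For arbitrary positive per-weight gains, define
$$V_T=\sum_{t<T}\max_i\Big|\log\frac{(B_{t+1})_{ii}}{(B_t)_{ii}}\Big|.$$

**Theorem 2 (Cost of changing gains).** Suppose all gains lie in $[\underline b,1]$ and $\eta\le1/(4LK^2d)$. Then every integer $T\le T^\star$ satisfies
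$$T\le\frac{8K^4d}{\eta\mu\underline b^3}\big(\|W_0-q^\star\|_1+\kappa^2d^2\big)\,e^{V_T}.$$

*Interpretation.* STE has $V_T=0$, so it is polynomial on the whole class. For $H=\mu I$, a single wrong weight at distance $A$ from the top threshold needs at least $A/(\eta\mu)$ steps under any gains in $[0,1]$. In this regime, no such backward rule improves the worst case of STE by more than a polynomial factor.

### 4.3 A Matching Least-Squares Example

**Theorem 3 (Least squares).** Fix $1<\rho<b_+/b_-$. For all large $G$, there are a realizable least-squares loss with $\mu=\Omega(1/G)$ and $L=O(G^6)$ and an initialization with $\|W_0\|_\infty=O(1)$ for which the following holds at every $\eta\le(2G)^{-40}$. Every run satisfying Assumptions 1 and 2 up to $T=\rho^G/\eta$ has $f(Q(W_t))\ge\frac1{28}$ for all $t\le T$.

*Why latent weights matter.* Without a quantizer, gradient descent with $\eta\le1/L$ and gains in $[\underline b,1]$ contracts the loss by $1-\eta\mu\underline b$ per step, however the gains vary. The factor $e^V$ arises because latent weights store past gradients that were scaled by past gains.

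### 4.4 Consequences

**Corollary 1 (JacQuant versus STE).** Fix $k\ge4$, $K\ge2$ and $p\in(0,1]$. Use Dither, or Probe with a sufficiently small fixed $\sigma$. There is $\rho>1$ such that, for all large $G$, JacQuant has $T^\star>\rho^G/\eta$ with probability at least $1-e^{-G}$ in each of these settings:

1. the loss of Theorem 1, with any fixed $\beta\in(0,1]$ and any $\eta\le1/(2L)$;
2. the loss of Theorem 3, with $\beta\le(2G)^{-30}$ and $e^{-G}\le\eta\le(\beta p/2)^2$.

In both settings STE has $T^\star\le\mathrm{poly}(G)/\eta$. For Dither, every $1<\rho<(k-1)/2$ is admissible.

**Corollary 2 (Sharpness).** For no $c<1$ does Theorem 2 remain true with its right side replaced by $e^{cV_T}$ times a polynomial in $d,K,\kappa,1/\mu,1/\eta,1/\underline b$ and $\|W_0-q^\star\|_1$. This holds even for groups of size four and gains in $[\frac12,1]$.

## 5 Discussion and Future Work

The window bounds of [16] concern surrogate objectives and include a Jacobian-error term. Our results do not contradict those bounds. They show that the bounds cannot become a polynomial guarantee for the deployed loss. On realizable least squares with small steps and gains bounded below, a variation budget $V=O(\log d)$ does give such a guarantee.

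The examples are worst cases and do not dispute the reported LLM results. We do not treat minibatch noise, AdamW, learned quantizer scales, or the variant that dithers the forward pass. Theorem 3 starts weights exactly at a threshold, uses identical copies of weights, and has unoptimized exponents. It remains open whether the least-squares separation holds for noisy probes with a constant averaging rate.

## Appendix A: Proofs

We write $\mathbf e_i$ for a standard basis vector and $\|u\|_P^2=u^\top Pu$.

### A.1 Proof of Lemma 1

**Step 1 (Mean estimates).** Let $\psi(w)=\mathbb E[\hat b_g\mid w]$. We claim that, for some $\xi_r$ tending to $\xi$ as $r\to0$:

- $\psi(w)\ge\psi_j-\xi_r$ if at least $j$ weights are in the band;
- $\psi(w)\le\psi_{k-m}+\xi_r$ in the configuration of (D2).

For Dither this is immediate. For Probe, consider the event that $r<|\delta_i|<\frac12$ for all $i$. Its complement has probability at most $\xi_r:=\xi+k\Pr(|\delta_1|\le r)$.

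On this event, a weight in the band contributes $\max(\pm\delta_i,0)$ to the numerator, with the sign determined by its side of $0$. A weight that is at least $1$ contributes zero, and every contribution is nonnegative. Symmetry of $\delta$ gives the claim.

For Probe with $\sigma\le1$, we also have $\psi_j-\psi_{j-1}\ge c\sigma$, where $c>0$ depends on $k$ and $\epsilon_0$. To see this, restrict to the event that $\delta_1,\dots,\delta_{j-1}<0$, $\delta_j\ge\sigma$ and $\|\delta\|\le3k\sigma$. Its probability is positive and independent of $\sigma$. Since $\xi=o(\sigma)$, the hypotheses can be met for small $\sigma$.

Choose $r$, $\underline b$ and $0<\epsilon\le\underline b$ small enough that
$$\psi_1-\xi_r\ge3\underline b,\qquad \psi_{k-1}-\xi_r\ge b_++\epsilon,\qquad \psi_{k-m}+\xi_r\le b_--\epsilon .$$

**Step 2 (Averaging).** For a fixed group,
$$b_{t+1}-b_t=\beta p\big(\psi(w_{t+1})-b_t\big)+\beta Z_t,\tag{2}$$
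where $Z_t$ is a martingale difference whose conditional range has length at most one. The Azuma–Hoeffding inequality [9] gives
$$\Pr\Big(\Big|\sum_{t\in I}Z_t\Big|>p\epsilon|I|+h\Big)\le2e^{-2(p\epsilon|I|+h)^2/|I|}\le2e^{-8p\epsilon h}.$$
Take $h=C(G+\log(1/\eta))$ with $C$ large. By a union bound, with probability at least $1-e^{-G}$ none of these events occurs for any group or interval up to time $\rho^G/\eta$. Summing (2) then yields
$$\Big|\sum_{t\in I}\big(b_t-\psi(w_{t+1})\big)\Big|\le\epsilon|I|+\frac hp+\frac1{\beta p}.$$
Step 1 controls $\psi(w_{t+1})$ for all but the last $t\in I$. For large $G$, our hypotheses give $1+h/p+1/(\beta p)\le\eta^{-1/2}$. This proves (D1) and (D2).

**Step 3 (Slow gains).** A gain changes by at most $\beta$ per step. Under the additional hypotheses, $\beta(1+h)\le\underline b$ for large $G$.

Suppose $b_t<\underline b$ although one weight has stayed in the band. Let $s<t$ be the last time with $b_s\ge2\underline b$. On $[s+1,t)$ the drift in (2) is at least $\beta p\underline b\ge\beta p\epsilon$. Hence $b_t\ge2\underline b-\beta-\beta h\ge\underline b$, a contradiction. ∎

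### A.2 Proof of Theorem 1

We use the following interpolation theorem [15]. Finitely many triples $(q^g,v^g,f^g)$ are points, gradients and values of a convex $L'$-smooth function if and only if, for all $g,h$,
$$f^h-f^g-\langle v^g,q^h-q^g\rangle\ge\frac{\|v^h-v^g\|^2}{2L'}.\tag{3}$$

**Step 1 (The loss).** Divide group $g$ into one *carrier* $c_g$, a set $D_g$ of $m-1$ *ballast* weights, and $k-m$ idle weights. For $1\le g\le G+1$, let $q^g$ equal $-\frac12$ on $c_1,\dots,c_{g-1}$ and $\frac12$ elsewhere. Put $M=G^2$ and
$$f^g=\frac{G+1-g}2,\qquad v^g=(M+G)\mathbf e_{c_g}-M\mathbf e_{c_{g+1}}-M\sum_{i\in D_g}\mathbf e_i\quad(g\le G),$$
with $\mathbf e_{c_{G+1}}=0$ and $v^{G+1}=0$.

If $h<g$, then $\langle v^g,q^h-q^g\rangle=0$. If $h>g$, then $-\langle v^g,q^h-q^g\rangle\ge G\ge h-g$. In both cases the left side of (3) is at least $|h-g|/2$.

Subtract from the data the values and gradients of $\frac14\|q-q^{G+1}\|^2$. This lowers the left side of (3) by $\frac14\|q^h-q^g\|^2=|h-g|/4$, leaving at least $\frac14$ when $h\ne g$. The modified gradients have norm $O(M)$, so (3) holds with $L'=O(M^2)$.

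Interpolate, and add the quadratic back. The resulting loss is $\frac12$-strongly convex and has minimizer $q^\star=q^{G+1}$. We may take its smoothness bound to satisfy $G^4\le L=O(G^4)$. For large $G$, we then have $\eta(M+G)\le r$ and $\sqrt\eta M\le1$.

**Step 2 (The code sequence).** Start $c_1$ at a large constant $A$, and all other weights anywhere in $[0,r]$. At code $q^g$, only $c_g$ decreases. If it crosses zero, it lands in $[-r,0)$ and never moves again, and the code becomes $q^{g+1}$. This proves part 1.

Let $\ell_g$ be the length of the window at $q^g$, and let $A_g$ be the value of $c_g$ at its start. For STE, $\eta(M+G)(\ell_g-1)\le A_g$. Hence
$$A_{g+1}\le r+\eta M\ell_g\le A_g+2r .$$
It follows that $\sum_g\ell_g\le G+G(A+G)/(\eta M)=O(1/\eta)$, proving part 2.

**Step 3 (Amplification).** Suppose a run satisfying Assumption 1 finishes all $G$ windows by time $T$. Fix $g<G$. Through window $g$, the carrier is the only weight of group $g+1$ that has moved. By (D1),
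$$A_{g+1}\ge\eta Mb_+\ell_g-1 .$$

The total descent of $c_g$ in this window exceeds $A_g$. We split it into three parts.

- While some ballast weight is below $1$, we have $\eta M\sum b_{g,t}\le2$, so the carrier descends at most $4$.
- Once the carrier is below $1$, it descends at most $2$.
- The remaining times form an interval to which (D2) applies.

Therefore $A_g\le\eta(M+G)b_-\ell_g+8$, and
$$A_{g+1}\ge\frac{b_+}{b_-}\,\frac{M}{M+G}\,(A_g-8)-1 .$$
Choose $\rho<\rho_1<b_+/b_-$. For large $A$ and $G$, induction gives $A_{g+1}\ge\rho_1A_g$. Thus $\ell_G\ge A\rho_1^{G-1}/(2\eta M)>T$ for large $G$, a contradiction. This proves part 3. ∎

### A.3 Proof of Theorem 2

**Step 1 (A potential).** Write $x=W-q^\star$ and $y=Q(W)-q^\star$. Define
$$\phi_i(z)=\int_0^z\big(Q(q_i^\star+u)-q_i^\star\big)\,du .$$
This function is convex and nonnegative, has integer slopes of magnitude less than $K$, and vanishes on $[-\frac12,\frac12]$. Moreover, $y_i\in\partial\phi_i(x_i)$. Put
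$$\Lambda=LK^2d,\qquad s=\eta\Lambda\le\tfrac14,\qquad\lambda=\frac{4sKd}{\underline b\mu}.$$
The function $\tilde\phi_i(z)=\phi_i(z+s\operatorname{sgn}z)$ is also convex. It satisfies $\partial\tilde\phi_i(z)=\partial\phi_i(z+s\operatorname{sgn}z)$ and $0\le\tilde\phi_i(z)\le K|z|$. For $B=\operatorname{diag}(b_i)$, set
$$\Psi_B(x)=\min_z\Big\{\sum_i\frac{\tilde\phi_i(z_i)}{b_i}+\frac1{2\lambda}\|B^{-1}(x-z)\|_{H^{-1}}^2\Big\}.$$
At the minimizer $z$, the vector $u=B^{-1}(x-z)$ equals $\lambda H\bar y$ for some $\bar y$ with $\bar y_i\in\partial\tilde\phi_i(z_i)$. In particular, the quadratic term is at most $\lambda\Lambda/2$.

**Step 2 (Progress at fixed gains).** We claim that $\langle y,u\rangle\ge s$ whenever $y\ne0$.

Suppose first that all $\tilde\phi_i(z_i)$ vanish. If $y_i>0$, then $x_i\ge\frac12$ and $z_i\le\frac12-s$, so $y_iu_i\ge s$. The case $y_i<0$ is symmetric. Summing proves the claim in this case.

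Otherwise some $|\bar y_i|\ge1$. Monotonicity of each $\partial\phi_i$ gives $(y_i-\bar y_i)u_i\ge-2Ks/\underline b$. Hence
$$\langle y,u\rangle\ge\lambda\|\bar y\|_H^2-\frac{2Kds}{\underline b}\ge\lambda\mu-\frac{2Kds}{\underline b}\ge s .$$

Now use the same $z$ at the next iterate $x-\eta BHy$. Since $\eta\|y\|_H^2\le s$,
$$\Psi_B(x-\eta BHy)\le\Psi_B(x)-\frac\eta\lambda\Big(\langle y,u\rangle-\frac s2\Big)\le\Psi_B(x)-\frac{\eta\mu\underline b}{8Kd}.\tag{4}$$

**Step 3 (Changing gains).** Let $\nu=\max_i|\log(b_i'/b_i)|$ and $a=e^\nu-1\le1/\underline b-1$. Evaluate the objective defining $\Psi_{B'}$ at the minimizer for $\Psi_B$.

The first term grows by a factor of at most $e^\nu$. The quadratic term grows by a factor of at most $(1+\sqrt\kappa\,a)^2\le1+2\kappa a/\underline b$. Consequently,
$$\Psi_{B'}+C_0\le e^\nu(\Psi_B+C_0),\qquad C_0=\frac{\kappa\lambda\Lambda}{\underline b}\le\frac{\kappa^2K^3d^2}{\underline b^2}.\tag{5}$$

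By (4) and (5), the nonnegative quantity $e^{-V_t}(\Psi_{B_t}(x_t)+C_0)$ decreases by at least $e^{-V_T}\eta\mu\underline b/(8Kd)$ at each step $t<T$. Its initial value is at most $K\|x_0\|_1/\underline b+C_0$. The theorem follows. ∎

### A.4 Proof of Theorem 3

A quadratic loss does not let us prescribe gradients freely. We instead place $n=2G$ *sites* along a parabola. At any time, at most two consecutive sites are far from the threshold, while the others oscillate close to it. The distance passes from each site to the next with little loss.

Throughout, $n$ is large, and implicit constants do not depend on $n$, $\eta$ or the initial distance $A$.

**Step 1 (Geometry).** For $1\le i\le n$, put $s_i=1+i/n$ and $a_i=(s_i,1-s_i^2)$. Define
$$\Gamma=(\langle a_i,a_l\rangle)_{i,l}+n^{-6}I,\qquad\widehat H=\Gamma^{-1}.$$
Since $\|a_i\|^2\le13$, the spectrum of $\Gamma$ lies in $[n^{-6},14n]$.

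Fix $j<n$, let $S=\{j,j+1\}$, and let $F$ be its complement. Define $\alpha$, $\alpha'$ and $\bar y$ by
$$(\alpha,-\alpha')^\top=\Gamma_{SS}^{-1}(1,1)^\top,\qquad\widehat H\bar y=\alpha\mathbf e_j-\alpha'\mathbf e_{j+1}.$$
Then $\bar y_j=\bar y_{j+1}=1$. We claim that
$$\alpha'=\Theta(n),\qquad0\le\alpha-\alpha'\le2,\qquad n^{-3}\le\bar y_i\le1-n^{-3}\quad(i\in F).\tag{6}$$

First omit the term $n^{-6}I$. Write $s=s_j$, $s'=s_{j+1}$ and $z=(s+s',1)/(1+ss')$. Then
$$\langle a_i,z\rangle=1-\frac{(s_i-s)(s_i-s')}{1+ss'} .$$
This equals $1$ on $S$ and lies in $[\frac12,1-\frac2{5n^2}]$ on $F$.

We have $\det(a_j,a_{j+1})=-(1+ss')/n$. Solving $z=\alpha_0a_j-\alpha_0'a_{j+1}$ therefore gives
$$\alpha_0'=n\,\frac{s+(s^2-1)(s+s')}{(1+ss')^2}\in\Big[\frac n{25},4n\Big],\qquad\alpha_0-\alpha_0'=\|z\|^2\in\Big[\frac15,\frac54\Big].$$

The Gram matrix of $a_j,a_{j+1}$ has determinant at least $4/n^2$ and trace at most $26$. Hence $\|\Gamma_{SS}^{-1}\|\le7n^2$. Restoring $n^{-6}I$ changes the two coefficients, and each $\bar y_i$ with $i\in F$, by $O(n^{-6}\cdot n^2\cdot n)=O(n^{-3})$. This proves (6).

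**Step 2 (The instance).** Group $g$ consists of site $2g-1$ with one weight, site $2g$ with $m$ weights, and $k-m-1\ge1$ idle weights.

Let every entry of $q^\star$ be $-\frac12$. Put $x=q-q^\star$, and let $y_j$ be the mean of $x$ over site $j$. Define
$$f(q)=\frac12y^\top\widehat Hy+\frac12\sum_j\sum_{i\in\text{site }j}(x_i-y_j)^2+\frac12\sum_{i\text{ idle}}x_i^2 .$$
The Hessian has spectrum in $[1/(14mn),n^6]$. If some $y_j=1$, Cauchy–Schwarz gives $f\ge1/(2\Gamma_{jj})\ge\frac1{28}$.

Start site 1 at a large constant $A$, all other site weights at $0$, and the idle weights at $-r$. The idle weights never move, so Assumption 2 keeps all gains at least $\underline b$. Weights within a site remain equal.

Let $X_j$ be the sum of the latent weights in site $j$. From now on, $b_{j,t}$ denotes the gain of that site's group, and $B_t=\operatorname{diag}(b_{j,t})_{j\le n}$. Then
$$X_{t+1}=X_t-\eta B_tv_t,\qquad v_t=\widehat Hy_t .$$
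Here $y_j=1$ if $X_j\ge0$, and $y_j=0$ if $-1\le X_j<0$. When $y\in\{0,1\}^n$, a step has length at most $\eta n^7$.

*Phase $j$* begins at time $t_j$, with $t_1=0$. It ends at the first later time $t_{j+1}$ at which $X_j<0$. The loss is at least $\frac1{28}$ during a phase. It therefore suffices to rule out that phases $1,\dots,n-1$ all end by time $T$. Suppose that they do.

We prove by induction that each phase starts with
$$A_j:=X_{j,t_j}\ge A/2,\qquad\|(X_{i,t_j})_{i\ne j}\|\le\eta n^{15}.\tag{7}$$
This holds for $j=1$.

**Step 3 (Confinement).** Assume (7). Let $\mathcal C=\mathbb R\mathbf e_j+\mathbb R_{\ge0}\mathbf e_{j+1}$, and let $N_t$ be the $\Gamma$-distance from $U_t=B_t^{-1}X_t$ to $\mathcal C$. We use $n^{-3}\|u\|\le\|u\|_\Gamma\le n\|u\|$. Initially $N_{t_j}\le\eta n^{17}$.

Suppose $t<t_{j+1}$ and $N_t\le\eta n^{17}$. Then $X_t$ is within Euclidean distance $\eta n^{20}$ of $\mathcal C$, so $y_t\in\{0,1\}^n$. Let $Z\in\mathcal C$ be nearest to $U_t$ in the $\Gamma$-norm. The coordinates contribute to $\langle U_t-Z,y_t-\bar y\rangle$ as follows.

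- Coordinate $j$ contributes zero.
- Coordinate $j+1$ contributes at least $\max(-U_{j+1,t},0)$.
- By (6), each $i\in F$ contributes at least $n^{-3}|U_{i,t}|$.

The inner product is thus at least $n^{-4}N_t$.

The point $Z-\eta\widehat H\bar y$ belongs to $\mathcal C$. Comparing with it shows that the $\Gamma$-distance $N'$ from $B_t^{-1}X_{t+1}$ to $\mathcal C$ satisfies
$$N'^2\le N_t^2-2\eta n^{-4}N_t+\eta^2n^7 .$$
If $N_t\ge\eta n^{11}$, this gives $N'\le N_t-\eta n^{-4}/2$. Otherwise $N'\le\frac32\eta n^{11}$.

The matrix $B_{t+1}^{-1}B_t$ preserves $\mathcal C$. By Assumption 2, it differs from the identity by at most $n^{-25}$ in the $\Gamma$-operator norm. Changing the gains therefore adds at most $\eta n^{-8}$ to the distance, and
$$N_{t+1}\le\max\{N_t-\eta n^{-4}/4,\ 2\eta n^{11}\}.$$
In particular,
$$|X_{i,t}|\le\eta n^{20}\le r\qquad(i\in F,\ t_j\le t\le t_{j+1}).\tag{8}$$

The phase lasts at least $A_j/(\eta n^7)\ge4n^{21}$ steps, so $N_{t_{j+1}}\le2\eta n^{11}$. At that time $|X_j|\le\eta n^7$ as well. This proves the second part of (7) for phase $j+1$.

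**Step 4 (Transfer).** The identity $\Gamma v=y$ gives
$$v_S=\Gamma_{SS}^{-1}y_S-\Gamma_{SS}^{-1}\Gamma_{SF}v_F .\tag{9}$$
The absolute row sums of $\Gamma_{SS}^{-1}\Gamma_{SF}$ are $O(n^3)$, hence at most $n^4$.

Let $I=[t,t')$ lie within the phase, and put $\Sigma_l(I)=\eta\sum_{u\in I}b_{l,u}$. For $l\in S$ and $i\in F$, summation by parts, (8) and Assumption 2 give
$$\Big|\eta\sum_{u\in I}b_{l,u}v_{i,u}\Big|=\Big|\sum_{u\in I}\frac{b_{l,u}}{b_{i,u}}(X_{i,u+1}-X_{i,u})\Big|\le\eta n^{21}(1+n^{-30}|I|).$$
The last term of (9) thus contributes at most $\eta(n^{25}+|I|)$ to the displacement of either site in $S$.

Since $y_j=1$, $y_{j+1}\le1$ and $(\Gamma_{SS}^{-1})_{22}>0$, the second entry of $\Gamma_{SS}^{-1}y_S$ is at most $-\alpha'$. Therefore
$$X_{j+1,t'}-X_{j+1,t}\ge\alpha'\Sigma_{j+1}(I)-\eta(n^{25}+|I|).\tag{10}$$
If $y_{j+1}=1$ throughout $I$, we also have
$$\big|X_{j,t}-X_{j,t'}-\alpha\Sigma_j(I)\big|\le\eta(n^{25}+|I|).\tag{11}$$
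By (6) and the gain floor, the error $\eta|I|$ is an $O(1/n)$ fraction of the main term in each estimate.

Apply (10) from time $t_j$. It shows that $X_{j+1}\ge0$ at all times in the phase after its first $2n^{25}$ steps. Those steps move $X_j$ by at most $2\eta n^{32}\le1$. Let $I^*$ be the rest of the phase. Then
$$A_j=(1+O(1/n))\,\alpha\Sigma_j(I^*)+O(1),\qquad A_{j+1}\ge(1-O(1/n))\,\alpha'\Sigma_{j+1}(I^*)-O(1).$$
Put $\omega=1/n+1/A$. For large $A$, these estimates and (6) imply
$$\eta n|I^*|=\Theta(A_j),\qquad A_{j+1}\ge(1-O(\omega))\,\frac{\Sigma_{j+1}(I^*)}{\Sigma_j(I^*)}\,A_j .\tag{12}$$

**Step 5 (Amplification).** If $j$ is odd, the two sites share a group, and the ratio in (12) equals one.

Let $j=2g$. By (8) for this and all earlier phases, every weight of group $g+1$ except site $j+1$ has stayed in the band. Thus (D1) gives
$$\Sigma_{j+1}(I^*)\ge\eta b_+|I^*|-\sqrt\eta .$$

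Until the first time at which $X_j<m$, the $m$ weights of site $j$ are at least $1$, and the rest of group $g$ is in the band. So (D2) applies. By (11), the remaining interval $I'$ satisfies $\eta n|I'|=O(1)$. Hence
$$\Sigma_j(I^*)\le\eta b_-|I^*|+\sqrt\eta+O(1/n).$$
Since $\eta|I^*|=\Omega(A/n)$ and $\sqrt\eta\le1/n$, the ratio in (12) is at least $(1-O(\omega))\,b_+/b_-$.

Choose $\rho<\rho_1<b_+/b_-$. For large $A$ and $n$, we obtain
$$A_{2g}\ge\tfrac12A_{2g-1},\qquad A_{2g+1}\ge\rho_1A_{2g-1}.$$
This completes the induction for (7). Phase $n-1$ then lasts at least $A\rho_1^{G-1}/(\eta n^7)>T$ steps, a contradiction. ∎

### A.5 Proofs of Corollaries 1 and 2

For Corollary 1, combine Lemma 1 with Theorems 1 and 3. In the first setting, $\eta\le G^{-4}$, so $\beta p\ge2\sqrt\eta$ for large $G$. In the second setting, $\eta\le(2G)^{-60}$. The STE bounds follow from Theorems 1 and 2. For Dither, take $m=k-2$, so that $\psi_{k-1}/\psi_{k-m}=(k-1)/2$.

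For Corollary 2, take $k=4$, $m=2$, $r=\frac14$, $b_+=1$, $b_-=\underline b=\frac12$ and $\eta=(2G)^{-60}$. Keep each group's gain at $1$ until two of its weights have left the band. Then lower it by $(2G)^{-30}$ per step until it reaches $\frac12$.

This rule satisfies Assumptions 1 and 2, and $V_T\le G\log2$ for every $T$. Theorem 3 gives $T^\star>\rho^G/\eta$ for every fixed $1<\rho<2$ and all large $G$. All other quantities in the proposed bound are polynomial in $G$. Choosing $\rho>2^c$ gives a contradiction. ∎
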